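\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Wb}{\overline{W}}
\newcommand{\nuh}{\widehat{\nu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp limits on finding neighbors in Ising models\\ at arbitrary temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how badly correlations can mislead a search for the neighbors of a node in an Ising model of maximum degree $d$. Bresler showed that every node has a neighbor of non-negligible influence, and deduced that a greedy procedure learns the graph in nearly quadratic time. His bound on the influence decays exponentially in the coupling strength $\beta$, and the resulting sample complexity is doubly exponential.

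In this paper we find the exact factor by which a non-neighbor can be more correlated with a node than all of its neighbors. The factor does not depend on the temperature. It is the largest weight of a threshold function whose normal is the vector of couplings at the node, so it is at most $d$ for couplings of equal magnitude and $d^{d/2+o(d)}$ in the worst case. Up to polynomial factors, its square bounds the number of greedy steps. Hence Bresler's algorithm has singly exponential sample complexity on all $\pm\beta$ spin glasses. For general couplings we give a matching construction: in a wide range of temperatures the worst-case number of steps is $d^{d+o(d)}$. If mutual information replaces influence, both upper bounds fail, already at a node of degree two.
\end{abstract}

\section{Introduction}

An Ising model is a distribution on binary variables that interact along the edges of a graph, and structure learning is the task of recovering the graph from samples. On a tree, the node that carries the most information about a given node is one of its neighbors, and the algorithm of Chow and Liu~\cite{CL} recovers the tree from pairwise statistics. On a graph with cycles, the direct effect of a neighbor can be cancelled along other paths, and a distant node can look more relevant than every neighbor.

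Bresler~\cite{B} proved that the cancellation is never complete. Unless all neighbors of a node $u$ have been conditioned on, one of them has an influence on $u$ that is bounded below independently of the number $p$ of nodes. His algorithm repeatedly conditions on the most influential node, which need not be a neighbor. It thereby builds a \emph{pseudo-neighborhood}, a superset of the neighborhood, which it then prunes. This reduced the running time on graphs of maximum degree $d$ from the $p^{\Theta(d)}$ of exhaustive search~\cite{BMS} to order $p^2\log p$.

In this paper we determine how far the structural property and the analysis of the algorithm can be improved. A greedy search compares the neighbors with their competitors, so the relevant quantity is a ratio of influences. We show that this ratio is governed by the arithmetic of the couplings at $u$, whatever their strength.

\subsection{Complexity of greedy learning}

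Let the couplings have magnitude at most $\beta$. The bound in~\cite{B} on the size of the pseudo-neighborhood is exponential in $\beta d^2$. Since the algorithm conditions on this whole set, the bound on the number of samples is doubly exponential, and Bresler identified this as the most pressing point to improve. Hamilton, Koehler and Moitra~\cite{HKM} simplified the structural result and extended it to general Markov random fields. Their bounds are also doubly exponential, and they remark that this seems intrinsic to the greedy approach.

Other methods need only $e^{O(\beta d)}\log p$ samples when the couplings are bounded away from zero~\cite{VMLC,KM,WSD}, and exponential dependence is necessary~\cite{SW}. Those methods fit a parametric form of the conditional law, and they do not explain how the greedy algorithm behaves. For general Ising models we know of no published bound on its number of steps that is subexponential in $\beta$, and of no published superpolynomial lower bound. Our lower bounds concern the structural property and the greedy algorithm. They do not apply to these other methods.

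\subsection{Results}

Let $\vt$ be the vector of couplings between $u$ and its neighbors. Let $W(\vt)$ be the least number such that every function $\operatorname{sign}(\vt\cdot x-t)$ on the cube can be represented, with margin one, by weights of $\ell_1$ norm at most $W(\vt)$. Rescaling $\vt$ does not change this number.

\begin{proposition}[Structural property -- informal]
In every Ising model, and under every conditioning,
\[
\max_{j\ne u}|\Cov(X_u,X_j)|\le W(\vt)\,\max_{i\in\partial u}|\Cov(X_u,X_i)|\,.
\]
For every $\vt$, the constant $W(\vt)$ is the best possible. At degree $d$ it is at most $d$ if the couplings have equal magnitude, and its largest value is $d^{d/2+o(d)}$.
\end{proposition}

Bresler pointed out an analogy between his structural result and the degree-one Fourier weight of threshold functions. The proposition gives an exact form of this connection. The formal statement is Proposition~\ref{p:struct}.

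\begin{theorem}[Algorithm performance -- informal]
Consider models with external fields at most $\beta$.
\begin{enumerate}
\item[(a)] The pseudo-neighborhood of $u$ has at most $W(\vt)^2\operatorname{poly}(d,\beta)$ nodes. Its size is thus polynomial in $\beta$ at every fixed degree, and polynomial in $d$ and $\beta$ on $\pm\beta$ spin glasses.
\item[(b)] For $50\log d\le\beta\le d^{o(d)}$ and couplings of order $\beta$, its worst-case size is $d^{d+o(d)}$. The worst-case sample complexity of the algorithm is $\exp(d^{d+o(d)})\log p$.
\item[(c)] If nodes are selected by conditional mutual information, then $e^{\Omega(\beta d)}$ steps can be needed at a node with $\vt=(1,-1)$.
\end{enumerate}
\end{theorem}

In~\cite{B,HKM} influence serves as a convenient lower bound on mutual information. Parts (a) and (c) show that it can be an exponentially better selection rule.

For (a), we replace the entropy of $X_u$, which decreases additively, by a potential that decreases geometrically. For (b), the field acting on $u$ is a hidden sign that is almost uncorrelated with each neighbor, and many decoys are slightly more correlated with it. The difficulty is that all spins are observed. The spins that enforce this joint law would normally reveal the hidden sign, and the algorithm would select them at once. We prevent this by letting them compute on secret shares.

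Sections~\ref{s:prelim} and~\ref{s:infl} give definitions, and Section~\ref{s:alg} states the theorems. Section~\ref{s:upper} proves the upper bounds. Section~\ref{s:lower} proves the lower bounds from an embedding result and a technical lemma, which are established in Sections~\ref{s:embed} and~\ref{s:tech}. Section~\ref{s:stab} proves a lemma from Section~\ref{s:infl}, and Section~\ref{s:disc} lists open questions.

\subsection{Other related work}

Forward selection by conditional mutual information goes back at least to~\cite{TAS}, and was analyzed under correlation decay in~\cite{NBSS}. For ferromagnetic models, a different notion of influence is submodular, which gives good greedy guarantees~\cite{BKMM}. Bento and Montanari~\cite{BM} showed that several simple algorithms fail at low temperature, and Kelner et al.~\cite{KKMM} gave Gaussian models on which greedy methods fail.

We borrow several ideas. The duality between threshold weight and correlation is the discriminator lemma~\cite{HMPST} together with its converse~\cite{GHR,F}. The largest weight of a threshold function was estimated in~\cite{MTT,H}, and we use the ill-conditioned matrices of Alon and Vu~\cite{AV}. Geometric decay of entropy under a weak learning assumption appears in the analysis of decision trees by Kearns and Mansour~\cite{KeM}. Circuits were encoded in Markov random fields with hidden nodes in~\cite{BMV}. Our substitute for hidden nodes is the masking technique that protects circuits against probing~\cite{ISW,T}.

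\section{Preliminaries}\label{s:prelim}

\subsection{Ising model}

An Ising model on a graph with $p$ nodes is a distribution
\[
\P(x)\propto\exp\Big(\sum_{\{i,j\}}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,1\}^p,
\]
where the first sum is over the edges. Degrees are at most $d$, edges satisfy $\alpha\le|\theta_{ij}|\le\beta$, and fields satisfy $|\theta_i|\le h$. We put $\lambda=\beta d+h$. Logarithms are natural, and $[k]=\{1,\dots,k\}$.

Throughout, $u$ is a node with neighborhood $\partial u$ of size $k\ge1$ and coupling vector $\vt=(\theta_{ui})_{i\in\partial u}$. Conditioning sets $S$ never contain $u$. The conditional mean of $X_u$ given all other spins is
\[
f=\tanh(\theta_u+\vt\cdot X_{\partial u})\,.
\]
In particular $\Cov(X_u,X_j\mid X_S)=\Cov(f,X_j\mid X_S)$ for $j\ne u$. The same formula at the other nodes shows that a spin takes each value with probability at least $\frac12e^{-2\lambda}$, given any set of other spins.

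\subsection{Threshold functions}

For $t\in\R$ and $x\in\{-1,1\}^k$, let $\chi_t(x)=1$ if $\vt\cdot x>t$, and $\chi_t(x)=-1$ otherwise. The \emph{weight} of $\chi_t$ is the minimum of $\|w\|_1$ over all $(w,w_0)\in\R^k\times\R$ with
\begin{equation}\label{e:margin}
\chi_t(x)\,(w\cdot x+w_0)\ge1\qquad\text{for all }x\in\{-1,1\}^k.
\end{equation}
We define $W=W(\vt)$ as the largest weight over all $t$. Note that $W\ge1$. The following bounds are classical~\cite{MTT}.

\begin{lemma}\label{l:W}
We always have $W\le k(k+1)^{(k+1)/2}$. If $\vt$ is a positive multiple of an integer vector $w$, then $W\le\|w\|_1$.
\end{lemma}

\begin{proof}
The polyhedron~\eqref{e:margin} is nonempty and contains no line, so it has a vertex. The vertex solves a nonsingular system of order $k+1$ with entries and right side $\pm1$. Cramer's rule and Hadamard's inequality give the first claim. For the second, distinct values of $w\cdot x$ differ by at least two, so $w$ satisfies~\eqref{e:margin} with a suitable $w_0$.
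\end{proof}

\section{Influence and its stability}\label{s:infl}

The \emph{influence} of a node $j\neq u$ on $u$ given $S$ is
\[
\nu_{j|S}=\tfrac12\,\E\big|\Cov(X_u,X_j\mid X_S)\big|\,.
\]
This equals the average conditional influence $\nu^{\mathrm{avg}}_{u|j;S}$ of~\cite{B}. It vanishes if $j\in S$ or $\partial u\subseteq S$. We write $\nuh_{j|S}$ for its value under the empirical distribution of $n$ independent samples.

The next lemma is proved in Section~\ref{s:stab}. It matters that the bounds in its first part do not depend on $|S|$.

\begin{lemma}\label{l:stab}
(a) Suppose that the marginals of two distributions on $S\cup\{u,j\}$ are within total variation distance $\eps$. Then their values of $\nu_{j|S}$ differ by at most $4\eps$, and their values of $I(X_u;X_j\mid X_S)$ differ by $O(\sqrt\eps)$.

(b) The empirical marginal on a fixed set of $m$ nodes is within total variation distance $\eps$ of the true one, except with probability at most $2^{2^m}e^{-2n\eps^2}$.
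\end{lemma}

\section{Algorithm and main theorems}\label{s:alg}

The algorithm \textsc{LearnNbhd} of~\cite{B} takes the samples, the node $u$ and a threshold $\tau>0$.
\begin{enumerate}
\item Start with $S=\varnothing$. While $\max_j\nuh_{j|S}\ge\tau$, add a maximizer to $S$. The resulting set is the pseudo-neighborhood.
\item Visit the nodes $i\in S$ one at a time, in any order. Delete $i$ from the current set $S$ if $\nuh_{i|S\setminus\{i\}}<\tau$. Output $S$.
\end{enumerate}
Ties are broken arbitrarily. The \emph{exact run} is the sequence of selections made when $\nu$ is used in place of $\nuh$, with no stopping rule.

Call $\tau$ \emph{admissible} if $\max_{i\in\partial u}\nu_{i|S}\ge2\tau$ whenever $\partial u\not\subseteq S$. The threshold used in~\cite{B} is admissible, and we will see that $\tau_0=\alpha e^{-8\lambda}/(4d)$ is too.

\begin{theorem}\label{t:upper}
Let
\[
\Wb=\min\{W(\vt),e^{4\lambda}\},\qquad\Lambda=4\lambda+\log(2ek),\qquad\ell=\lfloor9k^3\,\Wb^2\Lambda^2\rfloor\,.
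\]
The exact run selects all neighbors of $u$ within $\ell$ steps. If $\tau$ is admissible and
\[
n\ge32\,\tau^{-2}\big(2^{\ell+2}+(\ell+1)\log p+\log(1/\zeta)\big),
\]
then with probability at least $1-\zeta$ the pseudo-neighborhood has at most $\ell$ nodes and \textsc{LearnNbhd} outputs $\partial u$.
\end{theorem}

The bound $\ell$ does not involve $\alpha$. If the couplings at $u$ have equal magnitude, Lemma~\ref{l:W} gives $\ell=O(d^5\Lambda^2)$, whatever the rest of the model is. The bound stays polynomial if they are polynomially bounded integer multiples of a common unit.

\begin{theorem}\label{t:lower}
Let $d$ be large, let $\beta\ge1$, and let $r$ be an integer with
\[
\sqrt d\le r\le d-d^{2/3}\qquad\text{and}\qquad r\log r\le\beta d/50\,.
\]
There is a zero-field Ising model with $p\le r^{2r}$ nodes, degrees at most $d$ and coupling magnitudes in $[\beta/20,\beta]$, together with a node $u$ and an integer $L=r^{r-o(r)}$, such that:
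\begin{enumerate}
\item[(a)] none of the first $L$ selections of the exact run is a neighbor of $u$;
\item[(b)] for every $\tau>0$ and $n\le2^{L/3}$, \textsc{LearnNbhd} outputs $\partial u$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

Taking $r$ as large as allowed, and using Theorem~\ref{t:upper} with $\tau_0$ and Lemma~\ref{l:W}, we get matching bounds.

\begin{corollary}
Consider the class of models with $\alpha=\beta/20$ and $h\le\beta$. As $d\to\infty$, the worst-case number of steps in which the exact run covers a neighborhood is
\[
e^{\Theta(\beta d)}\ \text{ for }1\le\beta\le50\log d\,,\qquad d^{\,d+o(d)}\ \text{ for }50\log d\le\beta\le d^{o(d)}.
\]
The same estimates hold for $\log F$, where $F$ is the least number such that, for every $p$, \textsc{LearnNbhd} with a suitable threshold and $F\log p$ samples succeeds with probability at least $1/2$ at any given node of any model in the class.
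\end{corollary}

\begin{theorem}\label{t:MI}
Let $d\ge4$ and $\beta\ge2$, with $\beta d$ large. There is a model with degrees at most $d$, coupling magnitudes in $[1,\beta]$ and fields at most $\beta$, and a node $u$ with $\vt=(1,-1)$, with the following property. The rule that repeatedly adds a maximizer of $I(X_u;X_j\mid X_S)$ selects no neighbor of $u$ in its first $\frac12e^{\beta d/40}$ steps.
\end{theorem}

At the same node, selection by influence finishes in $O(\beta^2d^2)$ steps by Theorem~\ref{t:upper}.

\section{Upper bounds}\label{s:upper}

\subsection{Sharp structural result}

We measure the dependence of $X_u$ on the other spins that remains after conditioning by
\[
\Delta(x_S)=\E\big[\,|f-\E[f\mid x_S]|\ \big|\ x_S\big],\qquad\Delta_S=\E\,\Delta(X_S)\,.
\]

\begin{proposition}\label{p:struct}
(a) For every Ising model, every $S$ and every $x_S$,
\[
\max_{j\ne u}|\Cov(X_u,X_j\mid x_S)|\ \le\ \Delta(x_S)\ \le\ W(\vt)\max_{i\in\partial u}|\Cov(X_u,X_i\mid x_S)|\,.
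\]
(b) Let $\vt\in\R^k$ have nonzero entries and let $W'<W(\vt)$. There is a model with degrees at most $\max\{k,4\}$ in which $u$ has coupling vector $\vt$ and some non-neighbor $j$ satisfies
\[
|\Cov(X_u,X_j)|>W'\max_{i\in\partial u}|\Cov(X_u,X_i)|\,.
\]
\end{proposition}

Part (b) is proved in Subsection~\ref{ss:sharp}.

\begin{proof}[Proof of (a)]
All expectations are conditional on $x_S$. Let $\bar f=\E f$. The first inequality holds because $\Cov(X_u,X_j)=\E[(f-\bar f)X_j]$. For the second, choose $t$ with $\tanh(\theta_u+t)=\bar f$, and choose $(w,w_0)$ satisfying~\eqref{e:margin} with $\|w\|_1\le W$. Whenever $f-\bar f$ is nonzero, its sign is $\chi_t(X_{\partial u})$. Therefore
\[
\E|f-\bar f|\le\E\big[(f-\bar f)(w\cdot X_{\partial u}+w_0)\big]=\sum_{i\in\partial u}w_i\Cov(X_u,X_i)\,.\qedhere
\]
\end{proof}

For the rest of the section, let $U=\partial u\setminus S$ and $A=\sum_{i\in U}|\theta_{ui}|$.

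\begin{lemma}\label{l:avg}
If $U\ne\varnothing$, then
\[
\Delta_S\ge e^{-4\lambda}\max_{i\in U}|\theta_{ui}|\ge\frac{Ae^{-4\lambda}}k\qquad\text{and}\qquad\max_{i\in U}\nu_{i|S}\ge\frac{\Delta_S}{2k\Wb}\,.
\]
In particular, $\tau_0$ is admissible.
\end{lemma}

\begin{proof}
Fix $i\in U$ and condition on all spins except $X_u$ and $X_i$. This fixes $\E[f\mid X_S]$. Each value of $X_i$ has probability at least $\frac12e^{-2\lambda}$. The two corresponding values of $f$ differ by at least $2|\theta_{ui}|e^{-2\lambda}$, since $\tanh'\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$. This proves the first claim.

Let $\nu=\max_{i\in U}\nu_{i|S}$. Bounding the maximum in Proposition~\ref{p:struct}(a) by a sum and averaging gives $\Delta_S\le2kW\nu$. It remains to obtain the same bound with $e^{4\lambda}$ in place of $W$. As in~\cite{B}, consider $Z=\sum_{i\in U}\theta_{ui}X_i$. Given $x_S$, the variable $f$ is an increasing $1$-Lipschitz function of $Z$, so
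\[
\Cov(f,Z\mid x_S)\ge\Var(f\mid x_S)\ge\Delta(x_S)^2.
\]
Averaging gives $2A\nu\ge\Delta_S^2\ge\Delta_SAe^{-4\lambda}/k$, as required.
\end{proof}

\subsection{Entropy contraction and proof of Theorem~\ref{t:upper}}

\begin{lemma}\label{l:steps}
Starting from $S=\varnothing$, suppose that each step adds a node $j$ with $\nu_{j|S}\ge\frac12\max_{i\in\partial u}\nu_{i|S}$. Then $\partial u\subseteq S$ after at most $\ell$ steps.
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The lemma covers the exact run. By Lemma~\ref{l:stab} and a union bound over at most $p^{\ell+1}$ sets, with probability at least $1-\zeta$ we have $|\nuh_{j|S}-\nu_{j|S}|\le\tau/2$ for all $j$ and all $|S|\le\ell$. Assume this.

While $\partial u\not\subseteq S$, the largest influence is at least $2\tau$. So the algorithm continues, and it adds a node whose influence is within $\tau$ of the largest. Thus Lemma~\ref{l:steps} applies. Once $\partial u\subseteq S$, all influences vanish and the first stage stops. During pruning, the influence tested is zero for a non-neighbor and at least $2\tau$ for a neighbor. Hence exactly the non-neighbors are deleted.
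\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:steps}]
For $t\in[-1,1]$ let $B_t$ be the indicator of $\{f>t\}$. Our potential is the total entropy of these level sets,
\[
\Phi(S)=\int_{-1}^1H(B_t\mid X_S)\,dt\,.
\]
Assume $U\neq\varnothing$. We first compare $\Phi(S)$ with $\Delta_S$. Let $m_t=m_t(X_S)$ be the smaller of the two conditional probabilities of $B_t$. The integral $\int m_t\,dt$ is the conditional mean distance of $f$ from its conditional median. Hence
\begin{equation}\label{e:median}
\tfrac12\Delta_S\le\E\int m_t\,dt\le\Delta_S\,.
\end{equation}
For $m\le1/2$ and any $y>0$, the binary entropy function satisfies
\[
m\le H_2(m)\le m\log(e/m)\le m\log(1/y)+y\,.
\]
Given $X_S$, the variable $f$ lies in an interval of length at most $2A$, and $m_t=0$ outside that interval. Take $y=\Delta_S/(2A)\le1$, integrate over the interval, and use~\eqref{e:median} and Lemma~\ref{l:avg}. This gives
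\begin{equation}\label{e:Phi}
\frac{Ae^{-4\lambda}}{2k}\le\Phi(S)\le2A\qquad\text{and}\qquad\Phi(S)\le\Delta_S\log\frac{2eA}{\Delta_S}\le\Lambda\Delta_S\,.
\end{equation}

Next we bound the decrease of $\Phi$. Let $B$ be an indicator with mean $b$, let $Y$ be a spin, and let $\delta$ be the total variation distance between the laws of $Y$ given $B=1$ and given $B=0$. Then $|\Cov(B,Y)|=2b(1-b)\delta$. Pinsker's inequality, applied for each value of $B$, gives
\[
I(B;Y)\ge2b(1-b)^2\delta^2+2(1-b)b^2\delta^2=2b(1-b)\delta^2.
\]
Hence $\Cov(B,Y)^2\le2\min\{b,1-b\}\,I(B;Y)$. Apply this to $B_t$ and $X_j$ given each $x_S$. Since $f=-1+\int B_t\,dt$, the Cauchy--Schwarz inequality and~\eqref{e:median} yield
\[
(2\nu_{j|S})^2\le\Big(\E\int|\Cov(B_t,X_j\mid X_S)|\,dt\Big)^2\le2\Delta_S\int I(B_t;X_j\mid X_S)\,dt\,.
\]
The last integral is $\Phi(S)-\Phi(S\cup\{j\})$. By Lemma~\ref{l:avg}, the added node has $2\nu_{j|S}\ge\Delta_S/(2k\Wb)$. Therefore
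\begin{equation}\label{e:contract}
\Phi(S)-\Phi(S\cup\{j\})\ge\frac{\Delta_S}{8k^2\Wb^2}\ge\frac{\Phi(S)}{8k^2\Wb^2\Lambda}\,.
\end{equation}

As long as $U$ does not change, \eqref{e:Phi} confines $\Phi$ to an interval whose endpoints have ratio $4ke^{4\lambda}\le e^\Lambda$. By~\eqref{e:contract}, a neighbor must be added within $8k^2\Wb^2\Lambda^2+1\le9k^2\Wb^2\Lambda^2$ steps. There are $k$ neighbors, and the lemma follows.
\end{proof}

\section{Lower bounds}\label{s:lower}

All three constructions use the following result, which is proved in Section~\ref{s:embed}. It lets us prescribe the joint law of some spins, while every auxiliary spin reveals at most one of them.

\begin{proposition}\label{p:embed}
Let $Y\in\{-1,1\}^M$ be the output of a Boolean circuit of size $N\ge M$ on independent uniform input bits. Let $\vt\in\R^k$ have nonzero entries, with $k\le M$. Let $q\ge1$ be an integer and let $\beta>0$. There are an Ising model $\P$ on $p=O(qN)$ nodes, including $u$ and $1,\dots,M$, and a distribution $\Q$ within total variation distance $6p\,e^{\|\vt\|_1-\beta q}$ of $\P$, with these properties.
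\begin{enumerate}
\item[(i)] The node $u$ has neighborhood $[k]$, coupling vector $\vt$ and no field. All other degrees are at most $q+3$, all other couplings have magnitude $\beta/2$ or $\beta$, and all fields are $0$ or $\beta$. If $Y$ and $-Y$ have the same law, all fields can be taken to be zero.
\item[(ii)] Under $\Q$, the vector $X_{[M]}$ has the law of $Y$ reweighted by $\cosh(\vt\cdot Y_{[k]})$, and $X_u$ has mean $\tanh(\vt\cdot X_{[k]})$ given all other spins.
\item[(iii)] Under $\Q$, for each $j\ne u$ there are an index $l\in[M]$, a fixed sign, and a pair $(R,\xi)$ independent of $(X_u,X_{[M]})$, such that $X_j=\pm X_l$ if $R=1$ and $X_j=\xi$ if $R=0$. The number $\pi_j=\Q(R=1)$ is $0$, $\frac12$ or $1$.
\end{enumerate}
\end{proposition}

We call $j$ a \emph{copy} of $l$ if $\pi_j=1$. If $S$ consists of copies, then (iii) implies that under $\Q$
\begin{equation}\label{e:copies}
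\nu_{j|S}=\pi_j\,\nu_{l|S}\qquad\text{and}\qquad I(X_u;X_j\mid X_S)\le\pi_j\,I(X_u;X_l\mid X_S)\,.
\end{equation}
The equality holds because the mean of $X_j$ given $(X_u,X_{[M]})$ is $\pm\pi_jX_l$ plus a constant. The inequality follows by revealing $R$.

The outputs $k+1,\dots,M$ are called \emph{decoys}. A set $S$ is \emph{clean} if it consists of copies of distinct decoys. A node is \emph{fresh} for $S$ if it is a copy of a decoy that has no copy in $S$.

\subsection{Proof of Proposition~\ref{p:struct}(b)}\label{ss:sharp}

Choose $t$ such that $\chi_t$ has weight $W$ and $t$ is not a value of $\vt\cdot x$. Let $K_\pm$ be the convex hulls of the sets $\{\chi_t=\pm1\}$. By the minimax theorem, the $\ell_\infty$ distance between them is
\[
\max_{\|w\|_1\le1}\Big(\min_{x\in K_+}w\cdot x-\max_{x\in K_-}w\cdot x\Big)=\frac2W\,.
\]
So there are distributions $\mu_\pm$ on $\{\chi_t=\pm1\}$ whose mean vectors are at $\ell_\infty$ distance $2/W$. With $f(x)=\tanh(\vt\cdot x)$, define the distribution
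\[
\mu(x)=\kappa\,\frac{\mu_+(x)+\mu_-(x)}{|f(x)-\tanh t|}\,,
\]
where $\kappa$ is a normalizing constant. Then $(f-\tanh t)\,\mu=\kappa(\mu_+-\mu_-)$. Consequently, under $\mu$,
\[
\E f=\tanh t,\qquad\Cov(f,\chi_t)=2\kappa,\qquad\max_i|\Cov(f,x_i)|=2\kappa/W\,.
\]

A circuit can sample $Y_{[k]}$ from a law arbitrarily close to the one proportional to $\mu(x)/\cosh(\vt\cdot x)$, and can output $Y_{k+1}=\chi_t(Y_{[k]})$. Apply Proposition~\ref{p:embed} with $q=1$ and let $\beta\to\infty$. The ratio of covariances for $j=k+1$ then comes arbitrarily close to $W$. \qed

\subsection{Proof of Theorem~\ref{t:lower}(a)}\label{ss:exact}

To mislead the algorithm for many steps, we need a cancellation that survives conditioning. The next lemma, proved in Section~\ref{s:tech}, supplies it.

\begin{lemma}\label{l:tech}
For large $r$ there are an integer $k=r+O(\sqrt{r\log r})$, a power of two $\rho=r^{-r/2+o(r)}$ with $\rho\ge r^{-r/2}$, a vector $z\in\R^k$ with $\|z\|_\infty\le r^{1-r/2}$, and a random vector $\omega\in\{-1,1\}^k$ generated by a circuit of size $r^{O(1)}$, such that $|\E\,\omega_i|\le\rho/2$ for all $i$, and always
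\[
\one\cdot\omega=0,\qquad z\cdot\omega=r^{-r},\qquad\omega_{k-1}=-\omega_k\,.
\]
\end{lemma}

Put $L=\rho^{-2}$ and $\eta=r^{-r}$. Extend $\omega$ by $L$ further independent spins, each of mean $\rho$. Let $\sigma$ be an independent uniform sign, and set
\[
Y=\sigma\cdot(\omega_1,\dots,\omega_{k+L}),\qquad\vt=\frac\beta{16}\one+z\,.
\]
Then $\vt\cdot Y_{[k]}=\eta\sigma$. The law of $Y$ is symmetric, and it is generated by a circuit of size $r^{O(1)}L$. We have $k\le d$, and the entries of $\vt$ lie in $[\beta/20,\beta/8]$.

Apply the zero-field version of Proposition~\ref{p:embed} with $q=d-3$. Add $L$ isolated nodes, which will be used in part (b). For large $d$ we have $p\le r^{2r}$, and the distance between $\P$ and $\Q$ is at most
\begin{equation}\label{e:tv}
6p\,e^{-\beta d/2}\le r^{-20r}.
\end{equation}

We first work under $\Q$. The reweighting in (ii) is constant, so $X_{[M]}$ has the law of $Y$, and $f=\sigma\tanh\eta$. Let $S$ be clean with $|S|<L$, and let $\Q_\pm$ be the law of $X_S$ given $\sigma=\pm1$. By Cauchy--Schwarz,
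\[
v_S:=\E\Var(\sigma\mid X_S)=\sum_x\frac{2\Q_+(x)\Q_-(x)}{\Q_+(x)+\Q_-(x)}\ge\Big(\sum_x\sqrt{\Q_+(x)\Q_-(x)}\Big)^2=(1-\rho^2)^{|S|}\ge\frac14\,.
\]
An output with a copy in $S$ has influence zero. For any other output $l$, the spin $\omega_l$ is independent of $(\sigma,X_S)$, and so
\[
\nu_{l|S}=\tfrac12\,|\E\,\omega_l|\,v_S\tanh\eta\,.
\]
By~\eqref{e:copies}, every fresh node has influence $\frac12\rho\,v_S\tanh\eta$. Every other node, and in particular every neighbor of $u$, has at most half of that. So under $\Q$ the fresh nodes lead all others by at least
\begin{equation}\label{e:gap}
\gamma:=\tfrac1{16}\,\rho\tanh\eta\ge r^{-2r}.
\end{equation}
By~\eqref{e:tv} and Lemma~\ref{l:stab}(a), they also lead under $\P$. The exact run therefore selects a fresh node, and the set stays clean. This continues for $L$ steps. \qed

\begin{remark}
Suppose that $\sigma$ is added as a further output. The same computation shows that its covariance with $X_u$ exceeds that of every neighbor by a factor of at least $1/\rho$. So the ratio $d^{d/2-o(d)}$ occurs at zero field with $\beta=50\log d$, and by Lemma~\ref{l:W} the exponent is optimal.
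\end{remark}

\begin{remark}
Replacing $z$ by zero changes only the couplings at $u$, each by at most $r^{1-r/2}$. By Theorem~\ref{t:upper}, this reduces the number of steps from at least $r^{r-o(r)}$ to $\operatorname{poly}(d,\beta)$.
\end{remark}

\subsection{Proof of Theorem~\ref{t:lower}(b)}

The neighbors $k-1$ and $k$ are almost always opposite, which forces the threshold to be tiny. We show that with a tiny threshold the algorithm fits the sampling noise, and that pruning cannot undo this.

\emph{The threshold.} Let $\phi$ be the fraction of samples with $X_{k-1}=X_k$. By~\eqref{e:tv} and Markov's inequality, $\phi\le r^{-10r}$ with probability $1-o(1)$. Once one of these two nodes is in $S$, the other has empirical influence at most $4\phi$, by Lemma~\ref{l:stab}(a). Success therefore requires $0<\tau\le4\phi$, and hence also $\phi\ge1/n$. So we may assume
\[
\tau\le4r^{-10r}\qquad\text{and}\qquad n\ge r^{10r}.
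\]

\emph{Three likely events.} A set $S$ partitions the samples into \emph{cells} according to their values on $S$. For a cell $C$, let $\bar X_C$ be the average of $X_u$ over $C$. Put
\[
\Sigma_C=\sum_{a\in C}(X_u^{(a)}-\bar X_C)^2\le|C|\qquad\text{and}\qquad\widehat v(S)=\frac1n\sum_C\Sigma_C\,.
\]
Let $s$ be the largest integer with $2^s\le10^{-4}\gamma^2n$. Since $\gamma^2n\ge r^{6r}$ and $n\le2^{L/3}$, we have $k\le s<L$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(E1)] Every empirical marginal on at most $s+2$ nodes is within distance $\gamma/10$ of the marginal of $\Q$.
\item[(E2)] No two samples agree on all the isolated nodes.
\item[(E3)] For every $S$ and every isolated $j\notin S$, we have $\nuh_{j|S}\ge\frac1{3n}\sum_C\sqrt{\Sigma_C}-2\sqrt{p/n}$.
\end{enumerate}
For (E1), use Lemma~\ref{l:stab}(b) with $\eps=\gamma/16$, a union bound over $2^p$ sets, and~\eqref{e:tv}. Event (E2) fails with probability at most $n^22^{-L}$. For (E3), fix $S$ and $j$ and condition on the data at all nodes other than $j$. Then
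\[
\nuh_{j|S}=\frac1{2n}\sum_C\Big|\sum_{a\in C}(X_u^{(a)}-\bar X_C)X_j^{(a)}\Big|
\]
is a function of $n$ independent uniform signs. Its mean is at least $\frac1{3n}\sum_C\sqrt{\Sigma_C}$ by Khintchine's inequality, and each sign changes it by at most $2/n$. McDiarmid's inequality bounds the failure probability by $e^{-2p}$, and there are at most $p2^p$ pairs $(S,j)$.

\emph{Failure of the algorithm.} Assume (E1)--(E3), and suppose that the output is $\partial u$. Let $S$ be the pseudo-neighborhood. By (E1), Lemma~\ref{l:stab}(a) and~\eqref{e:gap}, the first $s$ selections are fresh. They form a clean set $S_0\subseteq S$.

The quantity $\widehat v(\partial u)$ is the least empirical mean squared error of a $[-1,1]$-valued predictor of $X_u$ from $X_{\partial u}$. Under $\Q$ the least error is $1-\tanh^2\eta$, so (E1) gives $\widehat v(\partial u)\ge3/4$. Deleting $i$ from a set $T$ increases $\widehat v$ by the average, over the cells of $T\setminus\{i\}$, of the empirical value of $\Cov(X_u,X_i)^2/\Var(X_i)$. For spins, $|\Cov(X_u,X_i)|\le\Var(X_i)$, so the increase is at most $2\nuh_{i|T\setminus\{i\}}$. Each deletion during pruning therefore adds less than $2\tau$, and
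\[
\widehat v(S)\ge3/4-2p\tau\ge1/2\,.
\]
By (E2), it follows that some isolated node $j$ is not in $S$.

Under $\Q$, the squared probabilities of the values of $X_{S_0}$ sum to at most $2^{-s}(1+\rho^2)^s\le e2^{-s}$. Let $m=200n2^{-s}=O(\gamma^{-2})$. At most $2^s/200$ cells of $S_0$ contain more than $m$ samples. By Cauchy--Schwarz their total probability under $\Q$ is at most $\sqrt{e/200}$, so by (E1) they contain at most $n/4$ samples. The cells of $S$ refine those of $S_0$. Hence the cells of $S$ of size at most $m$ satisfy $\sum\Sigma_C\ge n/4$, and thus $\sum\sqrt{\Sigma_C}\ge n/(4\sqrt m)$. Now (E3) gives
\[
\nuh_{j|S}\ge\frac1{12\sqrt m}-2r^{-4r}=\Omega(\gamma)>\tau\,.
\]
So the first stage could not have stopped at $S$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{t:MI}}

Let $L$ be the largest power of two that is at most $e^{\beta d/40}$. Let $J$ take each of the values $1,\dots,L$ with probability $L^{-3}$, and the value $0$ otherwise. If $J=0$, let $Y_1=Y_2$ be a uniform sign. Otherwise let $(Y_1,Y_2)=(1,-1)$. The decoy $Y_{2+l}$ equals $1$ exactly when $J=l$. A circuit of size $O(L\log L)$ generates $Y$.

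Apply Proposition~\ref{p:embed} with $\vt=(1,-1)$ and $q=d-3\ge d/4$. The distance between $\P$ and $\Q$ is $O(dL^2e^{-\beta d/4})=O(L^{-7})$. Under $\Q$, each nonzero value of $J$ has probability $\Theta(L^{-3})$. Moreover, $f=0$ if $J=0$, and $f=\tanh2$ otherwise.

Let $S$ be clean with $|S|<L$. If a decoy represented in $S$ equals $1$, then all outputs are determined and carry no further information. Condition on the opposite event, which has probability $1-o(1)$. The spins $X_u,X_1,X_2$ now have means $O(L^{-2})$, and the covariance of $X_u$ with either neighbor is $O(L^{-2})$. The mutual information of two spins is at most their $\chi^2$ divergence from independence, which is their squared correlation coefficient. So each neighbor carries information $O(L^{-4})$.

A fresh decoy equals $1$ with probability $\Theta(L^{-3})$, and in that case it shifts the mean of $X_u$ by a constant. By Pinsker's inequality it carries information $\Omega(L^{-3})$, and by symmetry all fresh decoys carry the same amount. By~\eqref{e:copies}, the fresh nodes lead all others by $\Omega(L^{-3})$ under $\Q$. Passing to $\P$ changes each value by $O(L^{-7/2})$, by Lemma~\ref{l:stab}(a). So the first $L$ selections are fresh. \qed

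\medskip
At $S=\varnothing$, a decoy has $\Omega(\sqrt L)$ times as much information about $X_u$ as either neighbor. Thus Proposition~\ref{p:struct}(a) has no analogue for mutual information, even when $d=4$.

\section{Proof of Proposition~\ref{p:embed}}\label{s:embed}

\emph{Masking.} In this paragraph we write bits as $0$ and $1$. We may assume that the circuit consists of NOT gates and of AND gates with two distinct inputs. As in~\cite{ISW,T}, we represent each wire $a$ by two shares
\[
a_1=a\oplus r_a,\qquad a_2=r_a\,.
\]
For an input wire, the shares are two new uniform bits and $a$ is defined as their sum. For any other wire, $r_a$ is a new uniform bit. The masks $r_a$ are then independent of each other and of the original inputs, and hence of $Y$.

For a gate $c=a\wedge b$, compute $c_1$ by starting from $r_c$ and adding the four products $a_ib_j$ one at a time, modulo two. For a gate $c=\neg a$, start from $r_c$ and add $a_1$, $a_2$ and $1$. Given the original inputs, any one share of $a$, any one share of $b$ and any one partial sum are independent uniform bits, because they are masked by $r_a$, $r_b$ and $r_c$. So the tuple of bits read by each new gate is independent of $Y$. Finally, compute each output $Y_l$ by adding its two shares.

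Implement every new gate by a constant number of AND, OR and NOT gates. Each wire of the resulting circuit is either independent of $Y$, or a function of one output $Y_l$ and its mask. In the second case, for each value of the mask the wire is a constant, $Y_l$ or $\neg Y_l$. If it is a constant for both values, or $Y_l$ for one and $\neg Y_l$ for the other, then it is again independent of $Y$. The remaining cases have the form in (iii) with $\pi_j=\frac12$ or $\pi_j=1$.

\emph{Majority gates.} We return to spins. With a constant wire $g=1$, the gates AND and OR are majorities of three wires, one of which is $\mp g$. So we need only uniform sources, the constant, majority gates, and copy gates $y=\pm x$. By inserting copy gates we can arrange the following, at the cost of a constant factor in size:
\begin{itemize}
\item each majority gate reads three outputs of copy gates, which feed nothing else;
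\item the output of a majority gate feeds at most one copy gate, and any other wire feeds at most two;
\item the outputs $Y_l$ are distinct outputs of copy gates and feed nothing.
\end{itemize}

If $Y$ is symmetric, we replace the constant by a uniform source $g$. Majority and copy gates are odd functions, so in distribution this multiplies all wires by an independent uniform sign $g$. If a pair $(R,\xi)$ is independent of $Y$, then by symmetry $(R,g\xi)$ is independent of $gY$. Thus the law of the outputs and the description in (iii) are preserved.

\emph{The model.} Give a gate with output $y$ the penalty
\[
1-y\ \text{ (constant)},\qquad1\mp xy\ \text{ (copy)},\qquad\tfrac14\big[(x_1+x_2+x_3-2y)^2-1\big]\ \text{ (majority)}.
\]
Sources have no penalty. A penalty is zero when the gate is evaluated correctly, and at least two otherwise. The quadratic terms have coefficients of magnitude $\frac12$ or $1$. They lie on distinct edges of a graph with degrees at most four, in which the outputs have degree one.

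Take $q$ replicas of this system. For each wire, add the penalty $1-yy'$ for every pair $y,y'$ of its replicas. Give each configuration the weight $\exp(-\beta\cdot\text{total penalty})$, and let $1,\dots,M$ be the outputs in the first replica. Call a configuration \emph{ideal} if its penalty is zero. The ideal configurations correspond to the assignments of the sources, and each has weight one.

We bound the total weight one gate at a time. Put $\varepsilon=qe^{-\beta q}$. Fix the inputs of a gate in all replicas, and sum over the $q$ replicas of its output, counting the penalties of the gate and those between these replicas. The assignments that are not unanimous contribute at most
\[
\sum_{i=1}^{q-1}\binom qie^{-2\beta i(q-i)}\le2\big((1+e^{-\beta q})^q-1\big)\le2(e^\varepsilon-1)\,.
\]
For a source, the sum is therefore at most $2e^\varepsilon$. For any other gate, one of the two unanimous assignments is wrong in at least $q/2$ replicas. The sum is then at most $1+\varepsilon+2(e^\varepsilon-1)\le e^{3\varepsilon}$. There are at most $p/q$ gates. Summing them out in reverse order shows that the total weight is at most $\exp(3pe^{-\beta q})$ times the weight of the ideal configurations.

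We may assume that $3pe^{-\beta q}\le1$, since otherwise the claimed distance bound is trivial. The ratio of non-ideal to ideal weight is then at most $6pe^{-\beta q}$.

Finally, join $u$ to the nodes $1,\dots,k$ with couplings $\vt$. This defines $\P$, and (i) holds. Summing over $X_u$ multiplies each weight by $2\cosh(\vt\cdot x_{[k]})$, which lies between $2$ and $2e^{\|\vt\|_1}$. Let $\Q$ be $\P$ conditioned on the spins other than $X_u$ being ideal. The distance bound and (ii) follow. The reweighting and the conditional law of $X_u$ depend only on the outputs, so they preserve the independence required in (iii). \qed

\section{Technical lemma}\label{s:tech}

We derive Lemma~\ref{l:tech} from the following result.

\begin{theorem}[Alon and Vu~\cite{AV}]
The largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.
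\end{theorem}

\begin{proof}[Proof of Lemma~\ref{l:tech}]
Let $B$ be an extremal matrix of order $r-1$, and form the $\pm1$ matrix
\[
G=\begin{pmatrix}1&\one^\top\\ \one&\one\one^\top-2B\end{pmatrix}.
\]
The Schur complement of its corner entry is $-2B$, so $G^{-1}$ contains the block $-\frac12B^{-1}$. Thus the largest absolute entry of $G^{-1}$ is $K\ge r^{r/2-o(r)}$. Hadamard's inequality gives $K\le r^{r/2}$. Changing the signs of rows or columns of $G$ does not change $K$.

Let $b$ be the least integer with $b\ge2\sqrt{r\log r}$ and $b\equiv r\pmod 2$. Give the columns of $G$ random signs. By Hoeffding's inequality, some choice makes every row sum at most $b$ in absolute value. Let $y^\top$ be a row of $G^{-1}$ that contains an entry of magnitude $K$. By changing the signs of rows of $G$, we may assume that $y\ge0$.

Choose row $l$ of $G$ with probability $y_l/\|y\|_1$. Since $y^\top G$ is a standard basis vector, the mean of the chosen row has $\ell_1$ norm at most $1/K$. Append to the row a fixed string of $b$ signs that cancels its sum, shifted cyclically by a uniformly random amount. Each appended coordinate has mean $-1/b$ times the expected row sum. So all $r+b$ coordinates have means of magnitude at most $1/K$.

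This distribution has at most $rb$ atoms. Round their probabilities to multiples of $2^{-r^2}$ with sum one. For large $r$, the means are then at most $2/K$ in magnitude. A circuit of size $r^{O(1)}$ samples the rounded law, by comparing a random $r^2$-bit integer with $rb$ thresholds. Append an independent uniform sign and its negative, and call the result $\omega$. Then $k=r+b+2$ and $\one\cdot\omega=0$.

Let $\rho$ be the power of two in $[4/K,8/K)$. Let $z$ be the vector $r^{-r}G^{-1}\one$, padded with zeros. Every row of $G$ has inner product one with $G^{-1}\one$, so $z\cdot\omega=r^{-r}$. Also $\|z\|_\infty\le r^{1-r}K\le r^{1-r/2}$.
\end{proof}

\section{Proof of Lemma~\ref{l:stab}}\label{s:stab}

For a nonnegative array $a=(a_{xy})$ indexed by $x,y\in\{-1,1\}$, let $\bar x$ and $\bar y$ be the averages of $x$ and $y$ with weights $a$. Put $\Psi(a)=\sum a_{xy}(x-\bar x)(y-\bar y)$ and $\Psi(0)=0$. This function is continuous, and away from zero $\partial\Psi/\partial a_{xy}=(x-\bar x)(y-\bar y)$. So it is $4$-Lipschitz in $\ell_1$. The influence $\nu_{j|S}$ is half the sum over $x_S$ of $|\Psi|$, evaluated at the array $\P(X_u=x,X_j=y,X_S=x_S)$. The $\ell_1$ distance between the two marginals is at most $2\eps$, which gives the bound $4\eps$.

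For mutual information, write the two marginals as $(1-\eps)\mu+\eps\mu_1$ and $(1-\eps)\mu+\eps\mu_2$. Revealing the component of a mixture lowers a conditional entropy by at most $H_2(\eps)$. Hence, for $T=S$ and for $T=S\cup\{j\}$, both values of $H(X_u\mid X_T)$ exceed $(1-\eps)H_\mu(X_u\mid X_T)$ by an amount between zero and $\eps\log2+H_2(\eps)=O(\sqrt\eps)$. This proves (a).

For (b), apply the one-sided Hoeffding inequality to each of the $2^{2^m}$ events on the $m$ nodes. \qed

\section{Discussion}\label{s:disc}

The threshold weight $W(\vt)$ is the exact limit on how much one greedy step can be misled, for every coupling vector. For a whole run, we have shown that the exponent in the bound $W^2$ is attained, but only for particular vectors. We do not know the worst-case number of steps for each given $\vt$. We also do not know the best power of $\Lambda$ in Theorem~\ref{t:upper}.

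The lower bound on samples uses the fact that pruning deletes one node at a time. It would be interesting to show that the empirical pseudo-neighborhood itself misses a neighbor, which would rule out every pruning procedure.

For binary fields with higher-order interactions, the proof of Proposition~\ref{p:struct}(a) suggests that weights of polynomial threshold functions take the place of $W$. For larger alphabets we do not know the right analogue.

\end{document}
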